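# Matching Bayesian Reinforcement Learning from a Horizon-Sized Head Start with Probably Conserved Flow

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast approximations of Bayesian Reinforcement Learning (RL) are guaranteed to be accurate only after a number of observations that grows polynomially with $1/\epsilon$. We ask how many extra observations an efficient agent needs to earn as much, up to $\epsilon$, as a Bayes-optimal agent that does not receive them. We consider finite MDPs with known rewards and horizon $H$, under any prior whose posterior can be sampled. We show that $36H$ extra observations of each state-action pair suffice in quasi-polynomial time. This number does not depend on the accuracy, the prior, or the numbers of states and actions. For every fixed $c\in(0,1]$, $O(H(|S||A|H)^c)$ extra observations per pair suffice in time polynomial in $|S|,|A|,H$ and $1/\epsilon$. The exponent of $H$ is optimal: with $H^{1-c}$ observations per pair, no polynomial-time agent has this guarantee unless NP = RP, even when every pair is known or has an independent Dirichlet prior. It follows that the Bayes-optimal learning curve can be attained efficiently, up to $\epsilon$ and a fixed shift in the sample size. The algorithm solves one convex program, which requires probability flow to be conserved only on probable beliefs.

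## Categories and Subject Descriptors

I.2.6 [Artificial Intelligence]: Learning

## General Terms

Algorithms, Theory

## Keywords

Bayesian Reinforcement Learning, Prior Knowledge, Resource Augmentation, Occupancy Measures

## 1. INTRODUCTION

Bayesian RL prescribes how to act in an uncertain environment: maximize the expected return under a prior, taking into account what each action will teach [2]. Computing this behavior is intractable in general. Myopic algorithms such as BEB [3], BOLT [4] and POT [1] therefore freeze the belief during planning and use optimism to make up for the ignored learning. Their analyses count a state-action pair as known after $\mathrm{poly}(H)/\epsilon$ observations, when further belief updates hardly matter.

Kawaguchi and Araya-López [1] offer two ideas that lead in another direction. The first is their Probably Upper Bounded (PUB) Bayesian planning, which keeps the whole state-action space but disregards improbable evolutions of the belief. The second appears in their experiments, where they compare algorithms by *the amount of informative prior data that each needs to reach a given total reward*. With the Bayes-optimal reward as the target, this comparison becomes a basic question: how much data makes up for being unable to plan optimally?

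Existing guarantees give an amount that diverges as $\epsilon\to0$. Indeed, no fixed amount of data identifies the environment, and an agent that has used the data still faces a Bayesian planning problem.

In this paper, we show that for a finite horizon $H$ a fixed amount is nevertheless enough, and that it is essentially $H$ observations per pair. Our algorithm needs only the ability to sample the posterior. With $36H$ extra observations per pair, it comes within $\epsilon$ of the Bayes-optimal value of the original prior in quasi-polynomial time. With an additional factor $(|S||A|H)^c$ of observations, the time is fully polynomial. The guarantee concerns the entire return from the first step, with no allowance for mistaken steps. We also prove that $H^{1-c}$ observations are not enough in polynomial time unless NP = RP.

We first review the setting and earlier work. We then present the algorithm and its analysis. Finally, we consider too little data, abundant data, and priors that may be wrong.

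## 2. BACKGROUND

An MDP has finite state and action sets $S$ and $A$ with $|A|\ge2$, a known reward $R(s,a)\in[0,1]$, an unknown transition function $P$, a discount factor $\gamma\in(0,1]$, and a start state $s_0$. We write $\Lambda=|S||A|H$. A policy $\pi$ may depend on the whole history, and its value is

$$V_P^\pi=\mathbb E_P^\pi\sum_{t=0}^{H-1}\gamma^tR(s_t,a_t).$$

For $\gamma<1$, an infinite horizon can be truncated at $H=\lceil\frac1{1-\gamma}\ln\frac1{\epsilon(1-\gamma)}\rceil$ with an additional loss of $\epsilon$. In that case our sample bounds depend on $\epsilon$ through this $H$.

### 2.1 Bayesian Reinforcement Learning

For a prior $b$ on $P$, let $V^\pi(b)=\mathbb E_{P\sim b}V^\pi_P$ and $V^*(b)=\max_\pi V^\pi(b)$. A deterministic policy attains the maximum. The prior may correlate different state-action pairs arbitrarily. The case of independent Dirichlet priors is called Flat-Dirichlet-Multinomial (FDM).

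Bayes-optimal planning is PSPACE-hard already for priors supported on a given list of MDPs [5]. Sparse Sampling [6] applies to any prior that can be sampled, but takes time exponential in $H$. Quasi-polynomial planners are known for observable and for decodable POMDPs [7, 8]. They assume that observations are informative about the hidden state, which an arbitrary prior does not ensure.

### 2.2 Planning with a Head Start

A *table* $Y$ has one cell $Y(s,a)\sim P(\cdot\mid s,a)$ for each pair, drawn independently. It is one call to the parallel sampler of [9]. A *head start of size $m$* consists of $m$ independent tables from the true $P$, given to the agent before it acts. The value of such an agent is its expected return over $P\sim b$, the head start, its own coins and the run. Our goal is a value of at least $V^*(b)-\epsilon$. The benchmark $V^*(b)$ has unlimited computation and no head start.

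We assume that, given some tables, the agent can draw further tables from the posterior predictive distribution. Running time counts these draws and arithmetic operations. The draws are easy for FDMs and for priors on a given list of MDPs.

Results for generative models [10, 11] achieve our goal with $\tilde O(H^3/\epsilon^2)$ observations per pair, where $H$ stands for the effective horizon. The near-Bayesian analyses [3, 4] use a threshold of order $H^3/\epsilon$ for FDMs. These results compete with stronger benchmarks, which know the true MDP or share the agent's data.

Our weaker benchmark does not remove the dependence on $\epsilon$ for planning in the posterior mean MDP, even when $H=4$. Suppose that two routes each pass through two gates, and pay $1/2$ and $1$ respectively if both gates are passed. There are two equally likely MDPs. The routes have passing probabilities $(\zeta,\zeta)$ and $(\zeta,0)$ in the first, and $(0,0)$ and $(0,\zeta)$ in the second. If the head start shows no passage, the first MDP has posterior weight $h\le1/2$. The mean MDP then values the routes at $h^2\zeta^2/2$ and $h(1-h)\zeta^2$, so it selects the second route, which never pays. For $\zeta=1/(6m)$, this happens with probability at least $1/2$ in the first MDP, and the loss is at least $\zeta^2/8=1/(288m^2)$.

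Comparing a simple method that has extra resources with an optimal one goes back at least to Bulow and Klemperer [12]. Extra data is also known to save computation in supervised learning [13]. The closest results concern bandits. For independent arms, Min, Maglaras and Moallemi [14] bound the Bayes-optimal value by that of playing the arm that looks best after $H-1$ extra observations of every arm. Raghavan et al. [15] show that greedy play nearly dominates when its data can simulate another algorithm's data. Both arguments use the fact that the best action for a fixed belief is easy to find. In an MDP, even arriving at a state is evidence about $P$.

We borrow several tools. Penalizing the flow constraints of an occupancy measure, and acting on its positive part, follows Abbasi-Yadkori, Bartlett and Malek [16]. Polynomial decision rules appear in [17], and low-degree $L_1$ regression in [18]. Polynomials whose coefficients depend on auxiliary randomness are used in smoothed learning [19], and expansions around a pilot sample in [20]. We also use Hoeffding's theory of U-statistics [21].

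## 3. ALGORITHM: PROBABLY CONSERVED FLOW

We call the algorithm Probably Conserved Flow (PCF). It does not search a tree of beliefs. It searches for the probability of being at $(s,a)$ at time $t$, as a low-degree function of the transition counts. In the spirit of PUB planning, this function may violate the laws of probability on counts that are unlikely to occur.

Fix an integer $\kappa\ge2$ and $\epsilon\in(0,1]$, and put

$$m=18\kappa H,\quad n=(9\kappa-1)H,\quad \delta=\frac{\epsilon}{10H\Lambda},\quad k=\min\{H,\lceil2\log_\kappa(1/\delta)\rceil\},\quad B=(m|S|)^k.$$

**Data.** PCF splits its $m$ tables into a *pilot* $X=(X_1,\dots,X_{n+H})$, *working tables* $Y_1,\dots,Y_n$, and $H$ *spare tables*. After the real transition $(s_t,a_t,s_{t+1})$, it opens a spare table, overwrites the cell $(s_t,a_t)$ with $s_{t+1}$, and calls the result $Y_{n+t+1}$. Given $P$ and the past, this is a fresh table. Thus we may regard all the $X_i$ and $Y_i$ as i.i.d. given $P$, with

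$$s_{t+1}=Y_{n+t+1}(s_t,a_t).$$

Let $\alpha_t(s,a,x)$ be the number of $i\le n+t$ with $Y_i(s,a)=x$. The distribution of these counts does not depend on the policy.

**Estimators.** Introduce formal variables $p_{s,a,x}$. For a monomial $p^w=\prod p_{s,a,x}^{w(s,a,x)}$ of degree at most $n$, define

$$p^w[\alpha_t]=\prod_{s,a}\frac{\prod_x(\alpha_t(s,a,x))_{w(s,a,x)}}{(n+t)_{\sum_xw(s,a,x)}},\tag{1}$$

where $(y)_j=y(y-1)\cdots(y-j+1)$. Extend this linearly to define $u[\alpha_t]$ for a polynomial $u$.

**Flows.** A *flow* is a family of polynomials $d=(d_{t,s,a})_{0\le t<H}$, each of degree at most $H$. Its residuals are the polynomials

$$\rho_{0,x}=\sum_ad_{0,x,a}-\mathbf 1\{x=s_0\},\qquad \rho_{t,x}=\sum_ad_{t,x,a}-\sum_{s,a}d_{t-1,s,a}\,p_{s,a,x}\quad(t\ge1).$$

Writing $y^\pm=\max(\pm y,0)$, its violation at time $t$ and its score are

$$v_t=\sum_x\big|\rho_{t,x}[\alpha_t]\big|+2\sum_{s,a}\big(d_{t,s,a}[\alpha_t]\big)^-,$$

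$$F(d)=\sum_{t,s,a}\gamma^tR(s,a)\,d_{t,s,a}[\alpha_t]-H\sum_tv_t.\tag{2}$$

Let $\mathcal D$ be the set of flows of degree at most $k$ with all coefficients in $[-B,B]$. PCF has two steps.

1. **Plan.** Using tables simulated from the posterior given $X$ alone, find $\hat d\in\mathcal D$ that maximizes the concave function $\bar F_X(d)=\mathbb E[F(d)\mid X]$ to within $\epsilon/2$ in expectation.
2. **Act.** At time $t$, choose $a$ with probability proportional to $(\hat d_{t,s_t,a}[\alpha_t])^+$, and uniformly if all these numbers vanish.

We write $\pi_d$ for the rule in step 2 applied to a flow $d$. The parameter $\kappa$ exchanges data for time, and the value guarantee is the same for all its values.

### 3.1 Theoretical Properties of the Algorithm

We prove that the score of every flow can be earned, and that some flow in $\mathcal D$ scores nearly as much as any given policy earns. Both statements hold for each $P$ separately. In Lemmas 1–4, $P$ is fixed and $\mathbb E$ is the expectation under $P$.

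### 3.1.1 From a Probably Conserved Flow to a Policy

**Lemma 1.**

(i) *Prescribe outcomes for some distinct cells of $Y_1,\dots,Y_{n+t}$, at most $n$ in all, with $w(s,a,x)$ cells of the pair $(s,a)$ prescribed to be $x$. Given $\alpha_t$, all prescriptions hold with probability $p^w[\alpha_t]$. In particular, $\mathbb E\,u[\alpha_t]=u(P)$ for every $u$ of degree at most $n$.*

(ii) *If $t\ge1$ and $u$ has degree less than $n$, then*

$$(u\,p_{s,a,x})[\alpha_t]=\mathbb E\big[u[\alpha_{t-1}]\,\mathbf 1\{Y_{n+t}(s,a)=x\}\ \big|\ \alpha_t\big].$$

*Proof.* Given the counts, the outcomes of each pair are in uniformly random order, independently across pairs. Formula (1) is the resulting probability for draws without replacement. This proves (i).

For (ii), it suffices to take $u=p^w$. Let $I$ be the indicator of a prescription of type $w$ within the first $n+t-1$ tables. Then $u[\alpha_{t-1}]=\mathbb E[I\mid\alpha_{t-1},Y_{n+t}]$. Since $\alpha_t$ is a function of $(\alpha_{t-1},Y_{n+t})$, the right-hand side equals $\mathbb E[I\,\mathbf 1\{Y_{n+t}(s,a)=x\}\mid\alpha_t]$. Now apply (i). □

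**Lemma 2** (Attainability). *For every fixed flow $d$, the expected return of $\pi_d$ is at least $\mathbb EF(d)$.*

*Proof.* Run $\pi_d$, and define the following functions of $\alpha_t$:

$$q_t(s,a)=\Pr(s_t=s,a_t=a\mid\alpha_t),\qquad q_t(s)=\sum_aq_t(s,a),\qquad g_t(s,a)=d_{t,s,a}[\alpha_t].$$

Let $e_t=\mathbb E\sum_{s,a}|q_t(s,a)-g_t(s,a)|$ and $e_{-1}=0$.

The action probabilities depend only on $(t,s_t,\alpha_t)$. Hence $q_t(s,\cdot)$ is a nonnegative multiple of $g_t(s,\cdot)^+$, unless the latter vanishes. In both cases,

$$\sum_a|q_t(s,a)-g_t(s,a)^+|=\Big|q_t(s)-\sum_ag_t(s,a)^+\Big|.$$

Applying the triangle inequality twice gives

$$\sum_a|q_t(s,a)-g_t(s,a)|\le\Big|q_t(s)-\sum_ag_t(s,a)\Big|+2\sum_ag_t(s,a)^-.\tag{3}$$

For $t\ge1$, the table $Y_{n+t}$ is independent of $(\alpha_{t-1},s_{t-1},a_{t-1})$. Conditioning first on $(\alpha_{t-1},Y_{n+t})$, we get

$$q_t(x)=\mathbb E\Big[\sum_{s,a}q_{t-1}(s,a)\mathbf 1\{Y_{n+t}(s,a)=x\}\ \Big|\ \alpha_t\Big].$$

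Lemma 1(ii) gives the parallel identity

$$\sum_ag_t(x,a)=\rho_{t,x}[\alpha_t]+\mathbb E\Big[\sum_{s,a}g_{t-1}(s,a)\mathbf 1\{Y_{n+t}(s,a)=x\}\ \Big|\ \alpha_t\Big].$$

Subtract, take absolute values, and sum over $x$. The indicators sum to one, so

$$\mathbb E\sum_x\Big|q_t(x)-\sum_ag_t(x,a)\Big|\le e_{t-1}+\mathbb E\sum_x|\rho_{t,x}[\alpha_t]|.$$

This also holds for $t=0$, by the definition of $\rho_{0,x}$. With (3), it gives $e_t\le e_{t-1}+\mathbb Ev_t$, and hence $\sum_te_t\le H\sum_t\mathbb Ev_t$. Finally, the expected return is

$$\mathbb E\sum_{t,s,a}\gamma^tR(s,a)q_t(s,a)\ \ge\ \mathbb E\sum_{t,s,a}\gamma^tR(s,a)g_t(s,a)-\sum_te_t\ \ge\ \mathbb EF(d).\qquad□$$

### 3.1.2 Sample and Computational Complexity

Fix a deterministic history-dependent policy $\pi$. Each state sequence $x_0=s_0,x_1,\dots,x_t$ determines the actions $a_0,\dots,a_t$ of $\pi$. The *exact flow* of $\pi$ is

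$$u_{t,s,a}=\sum_{\substack{x_1,\dots,x_t:\\ x_t=s,\ a_t=a}}\ \prod_{i=1}^{t}p_{x_{i-1},a_{i-1},x_i}.\tag{4}$$

Its residuals are the zero polynomial, and $u_{t,s,a}[\alpha_t]\ge0$. Moreover, $u_{t,s,a}(P)$ is the probability that $\pi$ is at $(s,a)$ at time $t$. By Lemma 1(i), $\mathbb EF(u)=V^\pi_P$.

The degree of $u$ can be as large as $H-1$. The next lemma lowers it to $k$. A direct truncation of the Hoeffding decomposition would depend on the unknown $P$. We use the pilot to remove this dependence, even when the pilot is much too small to estimate $P$.

**Lemma 3** (Low degree). *There is a map $X\mapsto d^X\in\mathcal D$, depending on $\pi$ but not on $P$, such that for every $P$ and all $t,s,a$,*

$$\mathbb E\big|d^X_{t,s,a}[\alpha_t]-u_{t,s,a}[\alpha_t]\big|\le\delta.$$

*Proof.* For $t=0$, take $d^X_{0,s,a}=u_{0,s,a}$, which is $0$ or $1$. Fix $t\ge1$, $s$ and $a$, and let $N=n+t$.

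*Step 1: a U-statistic.* Define $f(Z_1,\dots,Z_t)$ by replacing the $i$-th factor in (4) with $\mathbf 1\{Z_i(x_{i-1},a_{i-1})=x_i\}$. Thus $f\in\{0,1\}$ indicates that $\pi$ arrives at $(s,a)$ when it reads its $i$-th transition from the table $Z_i$. Let $U(Z_1,\dots,Z_N)$ be the average of $f$ over all ordered $t$-tuples of distinct indices. Write $Y=(Y_1,\dots,Y_N)$. By Lemma 1(i),

$$\mathbb E[U(Y)\mid X,\alpha_t]=u_{t,s,a}[\alpha_t].\tag{5}$$

*Step 2: expansion around the pilot.* For $K\subseteq[N]$, let $Y^K$ be the sequence with $i$-th table $Y_i$ if $i\in K$ and $X_i$ otherwise. For a function $\varphi$ of $N$ tables, put

$$\Delta_I\varphi=\sum_{K\subseteq I}(-1)^{|I\setminus K|}\varphi(Y^K),\qquad\text{and define}\qquad \tilde U=\sum_{I\subseteq[N],\,|I|\le k}\Delta_IU.$$

Fix $X$, a set $K$ with $|K|\le k$, and one ordered tuple in the average $U(Y^K)$. Every step that reads a pilot table has a forced successor. At most $|S|^k$ state sequences therefore survive. Each contributes a product of at most $k$ indicators of distinct cells of $Y$.

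Throughout $\tilde U$, replace each indicator $\mathbf 1\{Y_i(s',a')=x\}$ by $p_{s',a',x}$, and call the resulting polynomial $d^X_{t,s,a}$. It has degree at most $k$, and its definition does not involve $P$. The number of pairs $(I,K)$ is $\sum_{j\le k}\binom Nj2^j\le(2N+1)^k\le m^k$. The absolute values of the coefficients thus sum to at most $B$. By Lemma 1(i),

$$\mathbb E[\tilde U\mid X,\alpha_t]=d^X_{t,s,a}[\alpha_t].\tag{6}$$

*Step 3: decay of the Hoeffding components.* Let $h\in[0,1]$ be the average of $f$ over the orders of its arguments. The Hoeffding decomposition [21] states that

$$h(Z_1,\dots,Z_t)=\sum_{J\subseteq[t]}h_{|J|}(Z_J),$$

where each $h_j$ is symmetric and has mean zero in each argument when the others are fixed. The summands are orthogonal. With $\sigma_j^2=\mathbb Eh_j^2$, this gives

$$\sum_{j=0}^t\binom tj\sigma_j^2=\mathbb Eh^2\le1.\tag{7}$$

A given $j$-set lies in a fraction $\binom tj/\binom Nj$ of the $t$-subsets of $[N]$. Therefore

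$$U=\sum_{J\subseteq[N],\,|J|\le t}U_J,\qquad U_J(Z)=\frac{\binom t{|J|}}{\binom N{|J|}}\,h_{|J|}(Z_J).$$

Since $\binom tj/\binom Nj\le(t/N)^j$ and $t/N\le H/(n+H)=1/(9\kappa)$,

$$\sum_{|J|=j}\|U_J\|_2^2\le(9\kappa)^{-j}\binom tj\sigma_j^2.\tag{8}$$

*Step 4: the truncation error.* The function $U_J$ depends only on the coordinates in $J$. Hence $\Delta_IU_J=0$ unless $I\subseteq J$, and Möbius inversion gives $\sum_{I\subseteq J}\Delta_IU_J=U_J(Y)$. It follows that

$$U(Y)-\tilde U=\sum_{k<|J|\le t}G_J,\qquad G_J=\sum_{I\subseteq J,\ |I|>k}\Delta_IU_J.$$

Each $G_J$ is a signed sum of at most $3^{|J|}$ terms $U_J(Y^K)$, and each $Y^K$ is an i.i.d. sequence of tables. So $\|G_J\|_2\le3^{|J|}\|U_J\|_2$.

Furthermore, $G_J$ depends only on the pairs $(X_i,Y_i)$ with $i\in J$, and it vanishes when any one of these pairs is integrated out. The $G_J$ are therefore orthogonal. By (8) and (7),

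$$\mathbb E\big(U(Y)-\tilde U\big)^2\le\sum_{j=k+1}^t9^j(9\kappa)^{-j}\binom tj\sigma_j^2\le\kappa^{-(k+1)}.$$

If $k=H$, the sum is empty and the error is zero. Otherwise $\kappa^{-(k+1)}\le\delta^2$. The lemma follows from (5), (6) and Jensen's inequality. □

**Lemma 4** (Optimism). *For every $P$, $\ \mathbb EF(d^X)\ge V^\pi_P-\epsilon/2$.*

*Proof.* We compare $d^X$ with $u$ using Lemma 3. Their reward terms differ by at most $\Lambda\delta$ in expectation. Since $u_{t,s,a}[\alpha_t]\ge0$, each negative part $(d^X_{t,s,a}[\alpha_t])^-$ has expectation at most $\delta$.

Let $r=d^X-u$. The residuals of $u$ vanish. Lemma 1(ii), applied with $X$ fixed, therefore bounds the residuals of $d^X$ by

$$\mathbb E\sum_x|\rho_{t,x}[\alpha_t]|\le\mathbb E\sum_{x,a}|r_{t,x,a}[\alpha_t]|+\mathbb E\sum_{s,a}|r_{t-1,s,a}[\alpha_{t-1}]|\le2|S||A|\delta,$$

where the second sum is absent for $t=0$. Thus $\mathbb Ev_t\le4|S||A|\delta$. The total loss in (2) is at most $\Lambda\delta+4H\Lambda\delta\le\epsilon/2$. □

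We can now state the main result.

**Theorem 1.** *Let $b$ be any prior whose posterior predictive distribution can be sampled. For every integer $\kappa\ge2$ and every $\epsilon\in(0,1]$, PCF with a head start of size $18\kappa H$ has value at least*

$$V^*(b)-\epsilon,$$

*and runs in time $(\kappa\Lambda)^{O(1+\log(\Lambda/\epsilon)/\log\kappa)}$. In particular:*

(a) *A head start of size $36H$ suffices in time $\Lambda^{O(\log(\Lambda/\epsilon))}$.*

(b) *For every $c\in(0,1]$, a head start of size $18H\lceil\Lambda^c\rceil$ suffices in time $(\Lambda/\epsilon)^{O(1/c)}$.*

*Proof.* Let $\pi$ be Bayes-optimal for $b$, and now include $P\sim b$ in the expectations. Given $X$, the output $\hat d$ depends only on the planner's simulations. It is thus conditionally independent of the true $P$ and of the tables $Y_i$. By Lemma 2, step 1 of PCF and Lemma 4, in this order, the value of PCF is at least

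$$\mathbb E\,\bar F_X(\hat d)\ \ge\ \mathbb E\,\bar F_X(d^X)-\frac\epsilon2\ \ge\ V^*(b)-\epsilon.$$

The first displayed inequality uses the fact that $d^X\in\mathcal D$ is determined by $X$.

It remains to implement step 1. The set $\mathcal D$ is a box of dimension $D\le\Lambda(|S|^2|A|+1)^k$. For fixed counts, $F$ is concave and piecewise linear in the coefficients.

Consider the coefficient of $p^w$ in $d_{t,s,a}$. Its slope has absolute value at most $1$ in the reward term and at most $3$ in $v_t$. In $v_{t+1}$ the bound is $\sum_x(p^wp_{s,a,x})[\alpha_{t+1}]\le1$. One simulated sequence of tables therefore gives an unbiased supergradient of $\bar F_X$, of norm at most $5H\sqrt D$, in time polynomial in $D$ and $m$.

We use the standard guarantee for projected stochastic supergradient ascent [22, Chapter 14]. Suppose that a compact convex domain contains $0$ and lies in the ball of radius $r$ about $0$, and that the supergradients have norm at most $G$. After $T$ steps of size $r/(G\sqrt T)$ from $0$, the average iterate is within $rG/\sqrt T$ of the maximum in expectation.

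Here $r=B\sqrt D$, so $T=\lceil10HBD/\epsilon\rceil^2$ suffices. The total time, including acting, is $(m|S||A|)^{O(k)}\epsilon^{-2}$, which has the stated form. Parts (a) and (b) are the cases $\kappa=2$ and $\kappa=\lceil\Lambda^c\rceil$. □

For rational inputs, all iterates share a common denominator of polynomial length. For FDMs and listed priors, the bounds thus also hold in bit operations, up to a factor polynomial in the input length.

## 4. OTHER LEVELS OF PRIOR KNOWLEDGE

In this section, we consider a head start much smaller than the horizon, a data set much larger than the horizon, and a prior that may be misspecified.

### 4.1 Too Little Data

Call a problem *simple* if $\gamma=1$ and each state-action pair is either known or has an independent Dirichlet prior on three successors.

**Theorem 2.** *Suppose that an agent has value at least $V^*(b)-\epsilon$ for every simple problem and every given $\epsilon\in(0,1]$.*

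(a) *If its head start has size at most $H^{1-c}$ for a fixed $c\in(0,1]$, and its time is polynomial in the input length, $H$ and $1/\epsilon$, then NP = RP.*

(b) *If its head start has size at most $H/(\log_2H)^{17}$ for large $H$, and its time is as in Theorem 1(a), then the randomized Exponential Time Hypothesis (ETH) fails.*

*Proof.* We reduce from deciding whether a directed graph on $\{1,\dots,\nu\}$, with $\nu\ge2$, has a Hamiltonian path starting at vertex $1$. Add an arc from every vertex to $1$, which does not change the answer. Let $m\ge1$ bound the size of the head start, and suppose that

$$H\ge10^5\nu^8m.\tag{9}$$

Put $L=240\nu^5m$, $\Gamma=1/(15\nu^3)$ and $\epsilon=\Gamma/8$.

*The problem.* The states are $\mathsf{wait}_v$ and $\mathsf{move}_v$ for each vertex $v$, together with $\mathsf{goal}$ and $\mathsf{dead}$. The start state is $\mathsf{wait}_1$, and the actions are $1,\dots,\nu$. The reward is $1$ at $\mathsf{goal}$ and $0$ elsewhere.

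- Action $1$ at $\mathsf{wait}_v$ has a Dirichlet$(L,1,\nu)$ prior on $(\mathsf{wait}_v,\mathsf{goal},\mathsf{move}_v)$. We call the last two outcomes *exits*.
- If $(v,v')$ is an arc, action $v'$ at $\mathsf{move}_v$ leads to $\mathsf{wait}_{v'}$ with probability $1-1/\nu$, and to $\mathsf{dead}$ otherwise.
- All other pairs lead to $\mathsf{dead}$.

The exit probability is $\lambda_v\sim\mathrm{Beta}(\nu+1,L)$. The probability that an exit reaches the goal is $\mu_v\sim\mathrm{Beta}(1,\nu)$. All these variables are independent, and

$$\mathbb E\lambda_v\le\frac{2\nu}L,\qquad \mathbb E\frac1{\lambda_v}=\frac{L+\nu}\nu,\qquad \mathbb E(1-\mu_v)^j=\frac\nu{\nu+j}.$$

*The value of a walk.* For an infinite vertex sequence $\omega$, let $N_v(j)$ count the occurrences of $v$ among its first $j$ entries. Put $Q_j=\prod_v\nu/(\nu+N_v(j))$. Without a time limit, following $\omega$ reaches the goal with probability

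$$W(\omega)=\sum_{j\ge1}\Big(1-\frac1\nu\Big)^{j-1}(Q_{j-1}-Q_j)=1-\frac1\nu\sum_{j\ge1}\Big(1-\frac1\nu\Big)^{j-1}Q_j.$$

By concavity of the logarithm, $Q_j$ is smallest when the counts are as equal as possible. Cycling through all vertices achieves this for every $j$. Call the resulting value $W^*$.

If the first $\nu$ entries are distinct, then $Q_\nu=(1+1/\nu)^{-\nu}\ge1/e$. If they contain a repetition, the best counts are $(2,1,\dots,1,0)$, which multiply $Q_\nu$ by $1+\frac1{\nu(\nu+2)}$. Since $(1-1/\nu)^{\nu-1}\ge1/e$, such a repetition implies

$$W(\omega)\le W^*-\frac1{e^2\nu^2(\nu+2)}\le W^*-\Gamma.\tag{10}$$

Suppose that a Hamiltonian path exists. The policy that cycles along it reaches $\mathsf{goal}$ or $\mathsf{dead}$ in expected time at most $\nu(\frac{L+\nu}\nu+1)\le2L$. By Markov's inequality and (9), $V^*(b)\ge W^*-2L/H\ge W^*-\Gamma/8$. The agent's value is then at least $W^*-\Gamma/4$.

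*Extracting the path.* Let $\mathcal C$ be the event that the head start contains no exit. A union bound gives $\Pr(\mathcal C^c)\le2\nu^2m/L=\Gamma/8$.

Let $\Xi$ consist of the agent's coins, the head-start cells of the known pairs, and the exit indicators of all head-start and future draws of the unknown pairs. Then $\Xi$ determines $\mathcal C$. It is independent of the $\mu_v$, of the destinations of the exits, and of which real moves survive.

On $\mathcal C$, consider the *rehearsal* in which every exit leads to the corresponding $\mathsf{move}$ state and every move along an arc survives. It is determined by $\Xi$. Let $\omega$ list the vertices that it visits within the horizon, followed by $1,1,\dots$. The real run agrees with the rehearsal until an exit reaches the goal or a move fails. Its conditional value given $\Xi$ is therefore at most $W(\omega)$.

Let $\mathcal R$ be the event that $\mathcal C$ holds and the first $\nu$ entries of $\omega$ contain a repetition. By (10),

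$$W^*-\Gamma/4\le\Gamma/8+W^*-\Gamma\Pr(\mathcal R).$$

Hence $\Pr(\mathcal R)\le3/8$. With probability at least $1/2$, the event $\mathcal C$ holds and the rehearsal traces a Hamiltonian path.

The exit indicators can be generated by Pólya urns, and a proposed path can be verified. We thus decide the graph problem, with one-sided error, using one run of the agent and $\mathrm{poly}(H)$ further time.

For (a), condition (9) holds with $m=\lfloor H^{1-c}\rfloor$ for some $H=\nu^{O(1/c)}$. For (b), take $H=2^{\lceil\nu^{0.49}\rceil}$ and $m=\lfloor H/(\log_2H)^{17}\rfloor$. Then (9) holds for large $\nu$, because $17\cdot0.49>8$, and the total time is $2^{O(\nu^{0.98})}$. Under randomized ETH, Hamiltonian path has no randomized $2^{o(\nu)}$-time algorithm [23]. □

When $|S|$ and $|A|$ are polynomial in $H$, as in this proof, Theorems 1 and 2 give a threshold. Polynomial time is possible with $H^{1+c}$ observations per pair and, unless NP = RP, impossible with $H^{1-c}$. At the running time of Theorem 1(a), the size $36H$ is optimal up to a polylogarithmic factor under randomized ETH.

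### 4.2 Abundant Data

Let $b_N$ be the posterior given $N$ tables, and let $\Phi(N)=\mathbb EV^*(b_N)$. This is the best value that any agent can obtain from $N$ tables, so $\Phi$ is the Bayes-optimal learning curve. It is nondecreasing and at most $\Phi_\infty=\mathbb E\max_\pi V_P^\pi$.

**Corollary 1.** *Under the assumption of Theorem 1, let $m=18\kappa H$. There is an agent that, given $N\ge m$ tables, has value*

$$\Psi(N)\ge\Phi(N-m)-\epsilon.$$

*Apart from updating the prior, it has the running time of Theorem 1. Moreover, for every $M\ge m$,*

$$\frac1M\sum_{N=M}^{2M-1}\big(\Phi(N)-\Psi(N)\big)\le\epsilon+\frac mM\big(\Phi_\infty-\Phi(M-m)\big).$$

*Proof.* Apply Theorem 1 to the prior $b_{N-m}$, using the other $m$ tables as the head start, and average. For the second claim, the sum of $\Phi(N)-\Phi(N-m)$ telescopes to $m$ differences, each at most $\Phi_\infty-\Phi(M-m)$. □

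Thus whatever unlimited computation achieves with $N$ samples per pair is achieved efficiently, up to $\epsilon$, with $N+m$. There is no loss in the leading constant.

The second inequality compares agents that hold the *same* data. For fixed $|S|,|A|,H$ and $\kappa$, planning in the empirical MDP shows that $\Phi_\infty-\Phi(N)=O(N^{-1/2})$, uniformly in the prior. Taking $\epsilon=M^{-3/2}$, the average gap to the equally informed Bayes-optimal agent is $O(M^{-3/2})$.

### 4.3 Possibly Misspecified Priors

In [1], the choice of an algorithm is described as a trade-off between performance under a good prior and under a misleading one. The same head start lets us attain any prescribed trade-off that a policy without it can attain.

**Corollary 2.** *Let each of $b_1,\dots,b_\ell$ be an FDM or a single MDP, and let $z_1,\dots,z_\ell\in[0,H]$ be targets. Put*

$$v^*=\max_\pi\min_i\big(V^\pi(b_i)-z_i\big),$$

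*where $\pi$ ranges over randomized policies without a head start. One agent with a head start of size $18\kappa H$ has value at least $z_i+v^*-2\epsilon$ under every $b_i$. Its time is that of Theorem 1 multiplied by $\mathrm{poly}(\ell,H,1/\epsilon)$.*

*Proof.* Run Hedge [24] over the indices $i$ for $T$ rounds. In round $r$, let $\beta^r$ be its weights, and let $\mathcal A_r$ be PCF for the mixture $\sum_i\beta^r_ib_i$. The marginal likelihoods are explicit, so this mixture's posterior can be sampled. Simulate $\mathcal A_r$ once under each $b_i$, including a simulated head start. Let $y_{r,i}\in[-H,H]$ be the return minus $z_i$, and give these numbers to Hedge as losses.

For some $T=O(1+H^2\epsilon^{-2}\log\ell)$, the regret bound of Hedge gives, for every $i$,

$$\frac1T\sum_ry_{r,i}\ge\frac1T\sum_r\sum_j\beta^r_jy_{r,j}-\epsilon.$$

By Theorem 1, each inner sum on the right has expectation at least $v^*-\epsilon$. The final agent chooses $r$ uniformly and runs $\mathcal A_r$ on the real head start. Its value under $b_i$ is $z_i+\frac1T\sum_r\mathbb Ey_{r,i}$. □

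With single MDPs as the $b_i$, this covers maximin value and minimax regret over any finite list of MDPs.

## 5. CONCLUSION

We measured the difficulty of Bayesian planning by the amount of data that compensates for it. For finite-horizon MDPs with known rewards and a posterior sampler, this amount is essentially one horizon of observations per state-action pair, at any accuracy. The extra observations need not reveal the environment. They dilute the influence of any one trajectory, so that every adaptive policy has a low-degree description on the counts that are likely to occur, and such descriptions can be searched by convex optimization.

The result has limitations. PCF needs samples from every pair before it starts, its guarantee is in expectation, and the exponents in its running time are too large for direct use. Two questions remain open. The first is whether a head start of size $O(H)$ already allows polynomial time. The second is whether a head start of size $m<H$ allows time exponential only in $H/m$, up to logarithmic factors in the exponent.
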